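# The Price of a Single Visit in Vehicle Routing with Delivery and Back Haul

Claude

*Autonomous unpublished manuscript*

Vehicles of capacity $q$ serve $N$ customers in a bounded planar region from one warehouse, and a customer may both receive and return goods. Anily's asymptotically optimal heuristic treats such a customer as two customers, and therefore visits it twice. We ask what it costs to insist on a single visit. In general the cost can double. We show that for i.i.d. customers with bounded requirements, if $q\to\infty$ and $q=o(\sqrt N)$, the ratio of the two optimal costs converges almost surely to a constant of at most $4/3$, and that $4/3$ is attained. The proof rests on a new lower bound for the single-visit problem, computed by one transportation problem, and on an $O(N^3\log N)$ heuristic. Under the same conditions the relative gap between them is $O(1/q+(q^2/N)^{2/5})$, so the heuristic is asymptotically optimal. As an estimate of the gap between the bound and the optimum, neither term can be improved.

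## 1. INTRODUCTION

In many distribution systems the customers that receive goods also send goods back. Stores return crates, hospitals return linen, and workshops return empty cylinders. Such a customer usually wants both transactions handled at one stop. The carrier may prefer two stops, because the space freed by a delivery can then be used elsewhere while another vehicle collects the returns. Before promising a single visit, a carrier should know how much distance the promise can add.

Anily [1] analyzes the vehicle-routing problem with delivery and back haul. She bounds the optimal cost from below by a radial term plus an assignment term, and gives a regional partitioning heuristic that converges to this bound. Her routes complete all deliveries before any back haul, so that operating rule is asymptotically free. Her model replaces a customer with both requirements by two customers, who are placed in different regions. This article asks whether the single-visit rule is asymptotically free as well.

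It is not. Let $q$ be even. On a ray from the warehouse, place $q$ customers at distance 1, each receiving two units and returning one. Place $q$ more at distance 2, each returning one unit. If two visits are allowed, one vehicle makes half of the deliveries and collects all the near returns. A second makes the other deliveries and collects the far returns. The total length is 6. With single visits the optimal length is 8, and the ratio stays $4/3$ however often the customers are replicated (see Section 4). Our main result is that, with many vehicles and small requirements, no planar instance is asymptotically worse.

The single-visit problem is known as vehicle routing with simultaneous pickup and delivery. It was introduced by Min [10] and is surveyed in [9]. The closest work on our question is by Nagy, Wassan, Speranza, and Archetti [12], who show that the single-visit optimum is at most twice the two-visit optimum and that this is tight in general. We know of no earlier sharp constant for small requirements. Nor do we know of an earlier asymptotically optimal heuristic for the single-visit problem that lets the requirements depend on location. That dependence is essential here, since without it the asymptotic ratio is 1 (Theorem 5(c)).

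We obtain three results.

1. In every metric space, the single-visit optimum is bounded below by the value of a transportation problem (Theorem 1). This bound lies between Anily's bound and $4/3$ times her bound. If each customer's smaller requirement is at most $\theta\le 1/2$ times its larger one, the sharp factor is $1/(1-\theta+\theta^2)$ (Theorem 2).
2. Suppose the customers lie in a disc of radius $R$ around the warehouse and no requirement exceeds $q/k$, where $k\ge8$. Then the single-visit optimum is at most $4/3$ times the two-visit optimum plus $O(R(N/k^2+\sqrt N))$ (Theorem 4). For bounded i.i.d. data with $q\to\infty$ and $q=o(\sqrt N)$, the additive term is negligible and our heuristic is asymptotically optimal (Theorem 5).
3. For $8\le k\le\sqrt N$, the optimum of such an instance exceeds the new bound by $O(R(N/k^2+N^{3/5}k^{-1/5}))$. The second term is necessary (Theorem 6). With two visits the corresponding term is only $\sqrt N$.

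Section 2 sets up the notation and the transportation problem, and Section 3 describes the heuristic. Section 4 proves the lower bound and compares it with Anily's. Section 5 bounds the cost of the heuristic. Section 6 gives the probabilistic analysis and the rate of convergence.

## 2. NOTATION, PRELIMINARIES, AND RELATED LITERATURE

The warehouse is at the origin. Customer $i$ is at $x_i$, receives $d_i\ge0$ units from the warehouse, and returns $b_i\ge0$ units to it. The requirements are real numbers, not both zero, and at most $q$. We write

- $r_i=|x_i|\le R$ for the radial distance;
- $p_{ij}=r_i+|x_i-x_j|+r_j$ for the length of the triangular route through $i$ and $j$;
- $m_i=\max\{d_i,b_i\}$ and $e_i=|d_i-b_i|$, with $\lambda_i=m_i/e_i\ge1$ when $e_i>0$;
- $D=\{i:d_i>b_i\}$ and $B=\{i:b_i>d_i\}$, the remaining customers being called *balanced*;
- $\Delta$ for an upper bound on the $m_i$, $k=q/\Delta$, and $W=\sum_i m_i\le N\Delta$.

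For a set $G$ of customers, $d(G)=\sum_{i\in G}d_i$, and likewise for $b$, $m$, and $e$. The letter $C$ denotes an absolute constant that may change from line to line. The triangle inequality gives

$$2\max\{r_i,r_j\}\le p_{ij}\le 2r_i+2r_j. \tag{1}$$

A vehicle leaves the warehouse with all its deliveries and comes back with all its returns. Its load may never exceed $q$, and the number of routes is unrestricted. Let $V_1$ be the minimum total length when each customer is served completely at one stop. The *doubled instance* replaces customer $i$ by two customers at $x_i$ with requirements $(d_i,0)$ and $(0,b_i)$, omitting any with no requirement. Its minimum length $V_2\le V_1$ is the two-visit optimum.

Let $f$ be the minimum cost, in amount times distance, of transporting supplies $d_i$ at the points $x_i$ to demands $b_i$ at the points $x_i$, with the warehouse making up the difference between the totals. Anily's lower bound [1, Theorem 1] is $A/q$, where

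$$A=\sum_i(d_i+b_i)r_i+f. \tag{2}$$

For integer data she also allows requirements to be divided into units. That optimum lies between $A/q$ and $V_2$, so our upper bounds on the price of a single visit hold against it too.

We now define the problem that replaces her assignment problem. A *plan* consists of numbers $X_{ij}\ge0$ for $i\in D$, $j\in B$, and $Y_i\ge0$ for all $i$. Write $X_i$ for the sum of the $X$-variables that involve customer $i$. We require $Y_i=m_i$ for balanced customers, and

$$\lambda_iX_i+Y_i=m_i,\qquad i\in D\cup B. \tag{3}$$

Define

$$F=\min_{\text{plans}}\Big\{\sum_{i,j}(\lambda_i+\lambda_j-1)\,p_{ij}X_{ij}+\sum_i2r_iY_i\Big\}. \tag{4}$$

Dividing (3) by $\lambda_i$ shows that this is an ordinary transportation problem. Its supplies and demands are the net requirements $e_i$, and $Y_i/\lambda_i$ is a flow to or from the warehouse. Neither $A$ nor $F$ depends on $q$.

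To interpret (4), imagine a vehicle that serves the fraction $X_{ij}/e_i$ of customer $i$ and then the fraction $X_{ij}/e_j$ of customer $j$. Its deliveries and its returns both equal $(\lambda_i+\lambda_j-1)X_{ij}$, which we call the *volume* of the variable $X_{ij}$. Similarly, $Y_i$ represents an out-and-back trip serving the fraction $Y_i/m_i$ of customer $i$, and has volume $Y_i$. By (3), the fractions of each customer add up to one, and

$$\text{total volume}=W-\sum_{i,j}X_{ij}. \tag{5}$$

Radial bounds and their use with regional partitioning go back to Haimovich and Rinnooy Kan [7]. Mosheiov [11] adapts tour partitioning to deliveries and back hauls, and Daganzo and Hall [5] give a continuous approximation model for pickups and deliveries. A transportation term also appears in the asymptotics of the stacker crane problem [15].

When indivisible requirements are comparable to $q$, bin packing governs the cost [4], and the factor 2 of [12] persists for large $N$. To see this, take $s$ customers of each of the types $(q,1)$ and $(1,q)$ at one point, with $q$ an integer. They need $2s$ trips with single visits and $s+\lceil s/q\rceil$ trips with two. This is why we assume small requirements.

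## 3. THE HEURISTIC: STRATIFIED REGIONAL PARTITIONING (SRP)

In [1] a region holds one vehicle load, and the regions are formed before they are paired. With single visits, the amount a vehicle can serve in one region depends on the region it is paired with. We therefore form larger zones, pair them fractionally, and cut them into vehicle loads afterwards. Neighboring customers with different ratios of returns to deliveries may need different partners, so the zones are also stratified by this ratio.

The heuristic has two positive integer parameters, $n$ and $K$. Assume $k\ge8$, and put $q'=q-4\Delta\ge q/2$. Divide $[-R,R]^2$ into $n^2$ equal square cells, each of diameter $\delta=2\sqrt2R/n$.

The cutting is done by the following lemma. Its sliding window is the two-measure case of a theorem of Stromquist and Woodall [14].

**LEMMA 1:** Let $I$ be a set of customers in one cell, all in $D$, all in $B$, or all balanced. Suppose we are given a tour through $I$ of length $T_I$ and positive numbers $\alpha_1,\dots,\alpha_s$ with sum 1. Then $I$ can be partitioned into possibly empty sets $G_1,\dots,G_s$ such that

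$$d(G_l)\le\alpha_ld(I)+2\Delta,\qquad b(G_l)\le\alpha_lb(I)+2\Delta,$$

and there are paths through these sets of total length at most $T_I+s\delta$.

**PROOF:** The case $s=1$ is trivial. By symmetry, assume $d_i=m_i$ on $I$. Arrange the customers in tour order on a circle of circumference $d(I)$. Customer $i$ occupies an arc of length $d_i$, over which a mass $b_i$ is spread uniformly.

Slide a window of length $\alpha_1d(I)$ around the circle. Its mass varies continuously and has average $\alpha_1b(I)$, so in some position it equals this average. Remove that window as piece 1 and join the two loose ends. The remaining circle has the same ratio of mass to length, so we can repeat. Piece $s$ is what is left at the end. Thus piece $l$ has length $\alpha_ld(I)$ and mass $\alpha_lb(I)$.

Put a customer in $G_l$ if piece $l$ is the first to contain a positive length of its arc. That arc is intact before step $l$. Hence it lies wholly in piece $l$ unless it contains an end of the $l$th window in its interior. At most two customers of $G_l$ do so, which proves the two inequalities.

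The cuts divide the original circle into at most $2s-2$ arcs, each contained in one piece. These arcs correspond to edge-disjoint subpaths of the tour. Join the subpaths of each piece, using at most $s$ links in all, each of length at most $\delta$. Then skip the customers that do not belong to the corresponding set $G_l$. □

**The Stratified Regional Partitioning Heuristic**

*Step 1: Zones.* In each cell, the balanced customers form one zone. Treat each of the two groups $G=D\cap\text{cell}$ and $G=B\cap\text{cell}$ as follows. Scan $G$ in increasing order of $\tau_i=e_i/m_i\in(0,1]$, starting a zone with the first customer. Add the next customer to the current zone unless this would make the zone's $m$-weight exceed $m(G)/K$ or its range of $\tau$-values exceed $1/K$. In either of those cases, start a new zone with that customer.

*Step 2: Pairing.* In each nonempty cell, choose one customer's location as its *anchor*. Replace each zone $I$ by a single customer at the anchor, with requirements $(d(I),b(I))$. Denote the values (2) and (4) of this aggregated instance by $\hat A$ and $\hat F$. Compute a basic optimal plan for $\hat F$.

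*Step 3: Loads.* For each positive variable, of volume $v$, use $\lceil v/q'\rceil$ vehicles. These share equally the fractions of zones that the variable represents. Compute a tour through each zone, and apply Lemma 1 with the fractions held by the vehicles.

*Step 4: Routes.* A vehicle belonging to $X_{IJ}$ follows its path in $I\subseteq D$, then its path in $J\subseteq B$, and returns. A vehicle belonging to $Y_I$ follows its path in $I$ and returns.

**REMARK 1:** The routes are feasible. A vehicle's fractional deliveries and returns are each at most $q'$, and Lemma 1 adds at most $4\Delta$. Its load falls while it serves $D$ and rises while it serves $B$, so the load is largest on leaving or reaching the warehouse. Serving net deliveries first is a standard device; compare [2].

**REMARK 2:** The number $Z$ of zones is at most $7Kn^2$. In a group $G$, fewer than $K$ zones are closed because of their range. If a zone is closed because of its weight, then it and the next customer together weigh more than $m(G)/K$. No customer is counted more than twice in this way, so this happens fewer than $2K$ times. Each group therefore has at most $3K$ zones.

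In Step 3 we use the strip method [6], which finds a tour of length at most $Ch\sqrt s$ through any $s$ points in a square of side $h$. There are $O(N)$ vehicles, and each window can be located in $O(N)$ operations. The dominant work is the transportation problem on $Z\le N$ customers, which takes $O(N^3\log N)$ operations [13].

## 4. LOWER BOUND

This section uses only symmetry and the triangle inequality, so its results hold in every metric space.

**CLAIM 1:** Every set $G$ of customers has a plan of total volume $\max\{d(G),b(G)\}$.

**PROOF:** Choose $X\ge0$ with $X_i\le e_i$ for all $i$ and with total flow $\min\{e(G\cap D),e(G\cap B)\}$. Define $Y$ by (3). Since $d(G)=m(G)-e(G\cap B)$ and $b(G)=m(G)-e(G\cap D)$, the claim follows from (5). □

**THEOREM 1:** Every instance satisfies $V_1\ge F/q$.

**PROOF:** Consider a feasible route of length $\ell$ that serves a set $G$. Then $\max\{d(G),b(G)\}\le q$. Also $p_{ij}\le\ell$ and $2r_i\le\ell$ for all $i,j\in G$, so any plan for $G$ costs at most $\ell$ per unit of volume. The plan of Claim 1 therefore costs at most $q\ell$. The union of these plans over the routes of an optimal solution is a plan for the whole instance, of cost at most $qV_1$. □

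To compare $F$ with $A$, we write $A$ as a minimum over the same plans.

**CLAIM 2:** Let $a_{ij}=p_{ij}+2r_i(\lambda_i-1)+2r_j(\lambda_j-1)$. Then

$$A=\min_{\text{plans}}\Big\{\sum_{i,j}a_{ij}X_{ij}+\sum_i2r_iY_i\Big\}. \tag{6}$$

**PROOF:** With metric costs, adding or removing equal supply and demand at one point does not change the value of a transportation problem. Remove $\min\{d_i,b_i\}$ at each customer, and add a large amount at the warehouse. With $X_i=0$ for balanced customers, we obtain

$$f=\min\Big\{\sum_{i,j}|x_i-x_j|X_{ij}+\sum_ir_i(e_i-X_i):\ X\ge0,\ X_i\le e_i\Big\}.$$

Since $d_i+b_i+e_i=2m_i$, adding $\sum_i(d_i+b_i)r_i$ turns the objective into

$$\sum_{i,j}p_{ij}X_{ij}+\sum_i2r_i(m_i-X_i).$$

Finally, (3) gives $m_i-X_i=Y_i+(\lambda_i-1)X_i$ for $i\in D\cup B$. □

Doubling an instance does not change $A$, and it makes every $\lambda_i$ equal to 1, in which case (4) and (6) coincide. Theorem 1 thus contains Anily's inequality $V_2\ge A/q$.

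**THEOREM 2:** Every instance satisfies

$$A\le F\le\tfrac43A.$$

If $0\le\theta\le1/2$ and $\min\{d_i,b_i\}\le\theta m_i$ for all $i\in D\cup B$, then $F\le A/(1-\theta+\theta^2)$. These factors are attained.

**PROOF:** By (1),

$$(\lambda_i+\lambda_j-1)p_{ij}-a_{ij}=(\lambda_i-1)(p_{ij}-2r_i)+(\lambda_j-1)(p_{ij}-2r_j)\ge0, \tag{7}$$

so $A\le F$.

Now take an optimal plan for (6). For each pair $i,j$ we may keep $X_{ij}$, or we may delete it and add $\lambda_iX_{ij}$ to $Y_i$ and $\lambda_jX_{ij}$ to $Y_j$. Per unit of $X_{ij}$, the costs of these two choices in (4) are

$$g_1=(\lambda_i+\lambda_j-1)p_{ij},\qquad g_2=2r_i\lambda_i+2r_j\lambda_j.$$

It suffices to compare $g=\min\{g_1,g_2\}$ with $a=a_{ij}$.

If $p_{ij}=0$, both vanish. Otherwise scale so that $p_{ij}=1$, and put $\rho_i=2r_i$, $\rho_j=2r_j$, and $\rho=\min\{\rho_i,\rho_j\}$. By (1), $\rho_i,\rho_j\le1$ and $g\ge1$. We have

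$$a\ge1+\rho(g_1-1)\ge1+\rho(g-1),\qquad a=g_2+1-\rho_i-\rho_j\ge g-\rho.$$

Adding $g-1$ times the second inequality to the first gives $ga\ge1+g(g-1)$. With $y=1/g$, this reads

$$a/g\ge1-y+y^2\ge3/4. \tag{8}$$

Hence $F\le\frac43A$.

Under the additional hypothesis, $\lambda_i-1$ and $\lambda_j-1$ are at most $\theta/(1-\theta)$. Put $t=2-\rho_i-\rho_j$. Then $a\ge g_1-t\theta/(1-\theta)$ by (7), and $a=g_2-1+t$. Combining these with weights $1-\theta$ and $\theta$ gives $a\ge g-\theta$, that is, $a/g\ge1-\theta y$. If $y\le1-\theta$, this is at least $1-\theta+\theta^2$. If $y>1-\theta\ge1/2$, the same bound follows from (8).

For tightness, let $0<\theta\le1/2$. On one ray, place a customer with requirements $(1,\theta)$ at distance $\theta$ and a customer with requirements $(0,1-\theta)$ at distance 1. Then $g_1=g_2$, so every plan costs the same in (4), and $F=2$. Formula (6) gives $A=2(1-\theta+\theta^2)$. □

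The example in Section 1 is the case $\theta=1/2$, rescaled and replicated. For $qs$ customers of each type, $F/q=8s$ and $A/q=6s$. Out-and-back trips attain the first value, and the routes described there attain the second.

Identity (7) also shows where the loss arises. With single visits, the part of a customer's load that is merely exchanged occupies space along the whole triangle. With two visits, it can be charged to an out-and-back trip.

## 5. UPPER BOUND ON $V^{\rm SRP}$

Let $V^{\rm SRP}\ge V_1$ be the total length of the routes produced by the heuristic.

**THEOREM 3:** For a planar instance with $k\ge8$, and any $n$ and $K$,

$$V^{\rm SRP}\le\frac{\hat F}{q-4\Delta}+CR\Big(Kn^2+\frac N{kn}+\sqrt{KN}\Big).$$

**PROOF:** A basic plan has at most $Z$ positive variables. By (5), the number $M$ of vehicles is therefore at most $W/q'+Z\le2N/k+Z$.

Apart from its paths within zones, a vehicle belonging to $X_{IJ}$ travels at most $p_{IJ}+4\delta$, and a vehicle belonging to $Y_I$ travels at most $2r_I+2\delta$. Both $p_{IJ}$ and $2r_I$ are at most $4R$. These distances therefore total at most $\hat F/q'+4RZ+4\delta M$.

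Each vehicle uses at most two zones, so by Lemma 1 the paths have total length at most $\sum_IT_I+2\delta M$. The strip method, the Cauchy–Schwarz inequality, and Remark 2 give

$$\sum_IT_I\le C\delta\sum_I\sqrt{|I|}\le C\delta\sqrt{ZN}\le CR\sqrt{KN}.$$

Adding these terms and using $\delta\le3R/n$ and $Z\le7Kn^2$ proves the theorem. □

Next we bound the loss from aggregation. The error due to stratification turns out to be of second order in $1/K$.

**LEMMA 2:** $\hat A\le A+4\delta W$ and $\hat F\le F+4\delta W+RW/K^2$.

**PROOF:** First move each customer to its anchor. This changes each $p_{ij}$ by at most $4\delta$ and each $2r_i$ by at most $2\delta$. The cost of a plan in (4) or (6) changes by at most $4\delta$ per unit of volume, hence by at most $4\delta W$. Merging customers at one point does not change (2), so the first inequality follows.

For the second, merge customers into zones one group at a time. Merging balanced customers does not change (4). Consider a group $G\subseteq D$ at an anchor of radial distance $r$; the case $G\subseteq B$ is symmetric. It is enough to show that forming the zones of $G$ increases (4) by at most $Rm(G)/K^2$.

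The dual of (4) maximizes $\sum_im_iz_i$ subject to

$$z_i\le2r_i\quad\text{for all }i,\qquad\lambda_iz_i+\lambda_jz_j\le(\lambda_i+\lambda_j-1)p_{ij}\quad\text{for }i\in D,\ j\in B.$$

Take an optimal dual solution for the instance just after $G$ is merged, and fix its values outside $G$. Let $p_j$ be the length of the triangular route through the anchor and $j\in B$. For a customer $i\in D$ at the anchor, the dual constraints say exactly that $z_i\le\varphi(\tau_i)$, where $\tau_i=1/\lambda_i$ and

$$\varphi(\tau)=\min\Big\{2r,\ \min_{j\in B}\big[p_j+\tau\big(\lambda_j(p_j-z_j)-p_j\big)\big]\Big\}.$$

The function $\varphi$ is concave. Since $z_j\le2r_j\le p_j\le4R$, its slopes are at least $-4R$. Since $\varphi(0)=2r$ is its maximum, its slopes on $(0,1]$ are at most 0.

The values $z_i=\varphi(\tau_i)$ for $i\in G$ complete a feasible dual solution for the instance before merging. The increase in (4) is therefore at most

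$$\sum_{I\subseteq G}\Big[m(I)\varphi(\tau_I)-\sum_{i\in I}m_i\varphi(\tau_i)\Big], \tag{9}$$

where the sum is over zones and $\tau_I=e(I)/m(I)$ is the $m$-weighted mean of the $\tau_i$ in $I$.

A zone whose $\tau$-values are all equal contributes zero. Any other zone has $m(I)\le m(G)/K$, and its values span an interval of length at most $1/K$. Let $\omega_I$ be the total drop in the slope of $\varphi$ in the interior of that interval. On the interval, $\varphi$ lies above its chord and exceeds it by at most $\omega_I/(4K)$. The zone thus contributes at most $m(G)\omega_I/(4K^2)$ to (9). The intervals have disjoint interiors, so $\sum_I\omega_I\le4R$, as required. □

**THEOREM 4:** Consider $N$ customers in the plane within distance $R$ of the warehouse, with all requirements at most $q/k$, where $k\ge8$.

(a) With $K=1$ and $n=\lceil\sqrt N/k\rceil$,

$$V_1\le V^{\rm SRP}\le\frac43\cdot\frac Aq+CR\Big(\frac N{k^2}+\sqrt N\Big)\le\frac43V_2+CR\Big(\frac N{k^2}+\sqrt N\Big).$$

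Under the additional hypothesis of Theorem 2, the factor $4/3$ may be replaced by $1/(1-\theta+\theta^2)$.

(b) If also $k\le\sqrt N$, then with $K=\lceil(N/k^2)^{1/5}\rceil$ and $n=\lceil\sqrt{N/K}/k\rceil$,

$$\frac Fq\le V_1\le V^{\rm SRP}\le\frac Fq+CR\Big(\frac N{k^2}+\frac{N^{3/5}}{k^{1/5}}\Big).$$

**PROOF:** The plan with $X=0$ shows that $\hat F\le2RW$. Hence $\hat F/q'-\hat F/q\le16RN/k^2$. In both parts $K\le N$ and $n=\lceil\sqrt{N/K}/k\rceil$, so

$$Kn^2\le\frac{2N}{k^2}+2\sqrt{KN},\qquad\frac N{kn}\le\sqrt{KN},\qquad\frac{\delta W}q\le3R\sqrt{KN}.$$

Theorem 3 now gives $V^{\rm SRP}\le\hat F/q+CR(N/k^2+\sqrt{KN})$.

For (a), Theorem 2 and Lemma 2 give $\hat F\le\frac43\hat A\le\frac43(A+4\delta W)$. The hypothesis involving $\theta$ is preserved when customers are merged into zones, so the refinement follows in the same way.

For (b), Lemma 2 gives $\hat F/q\le F/q+12R\sqrt{KN}+RN/(kK^2)$. With the stated $K$, both $\sqrt{KN}$ and $N/(kK^2)$ are at most $\sqrt2N^{3/5}k^{-1/5}$. □

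Applying part (a) to the doubled instance, with $\theta=0$, gives the analogue of Anily's estimate for indivisible requirements:

$$A/q\le V_2\le A/q+CR(N/k^2+\sqrt N). \tag{10}$$

## 6. ANALYSIS OF THE SRP HEURISTIC

We now draw the customers at random. Location, delivery, and return may depend on one another in any way.

**THEOREM 5:** Let $(x_i,d_i,b_i)$, $i\ge1$, be i.i.d. planar customers with $r_i\le R$, $0<m_i\le\Delta$, and $\mathbb E[(d_1+b_1)r_1]>0$. For the first $N$ customers, $F/N\to f_1$ and $A/N\to f_2$ almost surely, where $f_1$ and $f_2$ are positive constants. Moreover:

(a) If $q=q_N\to\infty$ and $q=o(\sqrt N)$, then almost surely, with the parameters of Theorem 4(b),

$$\frac{V^{\rm SRP}}{F/q}=1+O\Big(\frac1q+\Big(\frac{q^2}N\Big)^{2/5}\Big),\qquad\frac{V^{\rm SRP}}{V_1}\to1,\qquad\frac{V_1}{V_2}\to\frac{f_1}{f_2}.$$

(b) $1\le f_1/f_2\le4/3$, and some distribution attains $4/3$.

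(c) If $(d_1,b_1)$ is independent of $x_1$, then $f_1=f_2=2\,\mathbb Er_1\max\{\mathbb Ed_1,\mathbb Eb_1\}$.

(d) If $q\ge8\Delta$ is fixed, then almost surely $\limsup V_1/V_2\le\frac43\,q/(q-4\Delta)$.

**PROOF:** The union of plans for two disjoint sets of customers is a plan for their union. Thus $F$ and $A$ are subadditive, and both lie between 0 and $2R\Delta N$. By Kingman's theorem [8], a nonnegative integrable subadditive function of an i.i.d. sequence, divided by $N$, converges almost surely to a constant. By (2), $f_2\ge\mathbb E[(d_1+b_1)r_1]>0$, and by Theorem 2, $f_1\ge f_2$.

(a) Multiply Theorem 4(b) and (10) by $q/N$. The error terms become $O(1/q+(q^2/N)^{2/5})$ and $O(1/q+q/\sqrt N)$, and both tend to zero.

(b) The inequalities follow from Theorem 2. If each of the two customer types in the example of Section 1 has probability $1/2$, then $F=4N$ and $A=4N-2\min\{|D|,|B|\}$. Hence $f_1=4$ and $f_2=3$.

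(c) Applying (1) and (6) to the doubled instance gives $A\ge2\max\{\sum_id_ir_i,\sum_ib_ir_i\}$, so $f_2$ is at least the stated value. For the reverse inequality, fix a grid with cells of diameter $\delta$ and apply Claim 1 in each cell. A cell at distance $r$ from the warehouse costs at most $2r+3\delta$ per unit of volume. Independence and the law of large numbers give

$$f_1\le(2\,\mathbb Er_1+3\delta)\max\{\mathbb Ed_1,\mathbb Eb_1\}.$$

Now let $\delta\to0$.

(d) Use $K=1$ and $n=\lceil N^{1/3}\rceil$. Theorems 2 and 3 and Lemma 2 give $V_1\le\frac43A/(q-4\Delta)+O(N^{2/3})$. Divide by $V_2\ge A/q$. □

We finally show that both error terms in Theorem 4(b) are needed. For the first, put all customers at one point at distance $R$, with requirements $(1,0)$, and let $q$ be an integer plus $1/2$. Then $V_1-F/q\ge RN/q^2$.

The second term has a geometric cause. A nearly optimal route must use customers that are close in their ratio of returns to deliveries as well as in location, and such customers are more widely spaced.

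**THEOREM 6:** There are a distribution as in Theorem 5 and constants $c,q_0>0$ such that

$$\mathbb E\,[V_1-F/q]\ge c\,N^{3/5}q^{-1/5}\qquad\text{whenever }q_0\le q\le\sqrt N.$$

**PROOF:** We assign prices to the customers, show that $F$ is at most slightly above their sum, and show that $qV_1$ is well above it.

*The distribution.* Let $Q=[21,22]\times[2,3]$. For $x=(\xi_1,\xi_2)\in Q$ and $s\in[20,21]$, put

$$y(s)=(s,0),\qquad p(x,s)=|x|+|x-y(s)|+s,\qquad v(s)=30-\tfrac12(22-s)^2.$$

The function $p$ is convex in $s$. Since $0\le\xi_1-s\le2\le\xi_2$, its derivative $p_s=1-(\xi_1-s)/|x-y(s)|$ lies in $[1/4,1]$.

Each customer is of one of two types, with equal probability.

- A customer $j\in B$ is at $y(s_j)$, with $s_j$ uniform on $[20,21]$, and has requirements $(0,1)$.
- A customer $i\in D$ has a uniform location $x_i\in Q$ and an independent uniform label $t_i\in[20,21]$. Its requirements are $(\lambda_i,\lambda_i-1)$, where $\lambda_i=(22-t_i)/p_s(x_i,t_i)\in[1,8]$.

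All net requirements equal 1, so this agrees with the earlier meaning of $\lambda_i$.

*Prices.* Set $w_j=v(s_j)$ for $j\in B$ and $w_i=\lambda_ip(x_i,t_i)-v(t_i)$ for $i\in D$. Let $\Omega$ be the sum of all prices. The function $s\mapsto\lambda_ip(x_i,s)-v(s)$ has second derivative at least 1. Its first derivative vanishes at $t_i$ and has absolute value at most 8. Therefore

$$\tfrac12(t_i-s_j)^2\le\lambda_ip_{ij}-w_i-w_j\le8|t_i-s_j|. \tag{11}$$

Also $28\le v\le30$ and $0\le p(x,s)-2|x|\le\xi_2\le3$. It follows that every customer $i$, of either type, satisfies

$$1\le2r_im_i-w_i\le30. \tag{12}$$

*An upper bound on $F$.* Sort the $t_i$ and the $s_j$ increasingly, and match them by rank until one list is exhausted. Put $X_{ij}=1$ on matched pairs and $Y_i=m_i$ on unmatched customers. Let

$$H(u)=\#\{i\in D:t_i\le u\}-\#\{j\in B:s_j\le u\}.$$

The matched pairs satisfy $\sum|t_i-s_j|\le\int_{20}^{21}|H(u)|\,du$, and $|H(21)|$ customers are unmatched. Each $H(u)$ is a sum of $N$ independent centered variables bounded by 1, so $\mathbb E|H(u)|\le\sqrt N$. By (11) and (12),

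$$\mathbb E[F-\Omega]\le38\sqrt N. \tag{13}$$

*The slack of a route.* Put $\varepsilon=c_1(q^2/N)^{2/5}$, where $0<c_1\le1$ is chosen below. Then $\varepsilon\le1$. Fix an optimal single-visit solution, and consider a route of length $\ell$ serving $I\subseteq D$ and $J\subseteq B$. Its *slack* is $\sigma=q\ell-\sum_{i\in I\cup J}w_i$. The slacks of all routes add up to $qV_1-\Omega$.

The capacity constraints on departure and return give $q\ge\sum_{i\in I}\lambda_i+\max\{0,|J|-|I|\}$. Take any matching of size $\min\{|I|,|J|\}$ between $I$ and $J$. Then

$$\sigma\ge\sum_{ij\text{ matched}}(\lambda_i\ell-w_i-w_j)+\sum_{i\text{ unmatched}}(m_i\ell-w_i).$$

By (12), each term of the second sum is at least 1. By (11), each term of the first is at least

$$\sigma_{ij}=(\ell-p_{ij})+\tfrac12(t_i-s_j)^2,$$

and both summands of $\sigma_{ij}$ are nonnegative.

If $J\ne\emptyset$, choose the matching uniformly at random. Conditional on being matched, a customer of $I$ has a uniform partner in $J$. Taking expectations gives

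$$\sigma\ge\frac{\varepsilon}{|J|}\sum_{j\in J}\#\{i\in I:\sigma_{ij}>\varepsilon\}.$$

Fix a customer $j\in J$ that minimizes the count in this sum. Call $i\in I$ *bad* if $\sigma_{ij}>\varepsilon$, and *good* otherwise. If $J=\emptyset$, call all of $I$ bad. In both cases the slack is at least $\varepsilon$ times the number of bad customers on the route. Hence

$$qV_1-\Omega\ge\varepsilon\cdot\#\{\text{bad customers}\}. \tag{14}$$

*The good customers of a route lie on two short paths.* Their labels are within $\sqrt{2\varepsilon}$ of $s_j$, and so within $3\sqrt\varepsilon$ of one another. The route consists of two paths from the warehouse to $y=y(s_j)$. On either path, let $x$ and $x'$ be the locations of the first and last good customers, if there are any. Let $\gamma$ be the length of the path between them. Then

$$\ell\ge|x|+\gamma+|x'-y|+|y|,\qquad2\ell\le p(x,s_j)+p(x',s_j)+2\varepsilon.$$

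With $\psi(z)=|z|-|z-y|$, these give $2\gamma\le\psi(x')-\psi(x)+2\varepsilon$. On the convex set $Q$, the gradient of $\psi$ is the difference of two unit vectors in the first quadrant, so its norm is at most $\sqrt2$. Thus $2\gamma\le\sqrt2\gamma+2\varepsilon$, and $\gamma\le4\varepsilon$.

*Counting.* Put $\eta=(20N\sqrt\varepsilon)^{-1/2}$. Call $i\in D$ *isolated* if no other customer of $D$ has both its location within $\eta$ of $x_i$ and its label within $3\sqrt\varepsilon$ of $t_i$. A customer of $D$ fails to be isolated with probability at most $N\cdot\frac12\cdot6\sqrt\varepsilon\cdot\pi\eta^2<1/2$. The expected number of isolated customers is therefore at least $N/4$.

By the preceding step, a route contains at most $2(1+4\varepsilon/\eta)$ customers that are both good and isolated. Every nonempty route has length at least 40, and Theorem 4(a) gives $V_1\le CN/q$ for $64\le q\le\sqrt N$. So there are at most $CN/q$ routes, and the number of good isolated customers is at most

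$$\frac{CN}q\big(1+\varepsilon^{5/4}\sqrt N\big)=CN\Big(\frac1q+c_1^{5/4}\Big).$$

Choose $c_1$ small and $q_0$ large so that this is at most $N/8$. The expected number of bad customers is then at least $N/8$. By (13) and (14),

$$\mathbb E[qV_1-F]\ge\tfrac18c_1q^{4/5}N^{3/5}-38\sqrt N.$$

After increasing $q_0$, the second term is at most half the first. Dividing by $q$ completes the proof. □

For this distribution and $N^{1/4}\le q=o(\sqrt N)$, the expected gap between $V_1$ and $F/q$ has exact order $N^{3/5}q^{-1/5}$. By (10), the gap between $V_2$ and $A/q$ is $O(\sqrt N)$, which is of smaller order.

For much larger capacities the question is easy. Cutting a shortest tour through all customers into stretches of $\lfloor k\rfloor$ customers gives $V_1\le V_2+2R\lceil N/\lfloor k\rfloor\rceil$. If the locations in Theorem 5 have a density, that tour almost surely has length of order $\sqrt N$ [3], so $V_1/V_2\to1$ when $q/\sqrt N\to\infty$. Our results do not determine the price of a single visit when $q$ is of exact order $\sqrt N$.
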